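\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\hg}{\mathsf{h}}

\begin{document}
\title{Online Transfer Learning: Regret of Arbitrary Priors and the Minimax Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online transfer learning, a learner predicts $n$ target samples one at a time after seeing $m$ samples from a related source. Wu, Manton, Aickelin and Zhu found the limiting log-loss regret of the mixture strategy when the prior has a fixed density and the tasks share some coordinates exactly. We strengthen their theorem in two ways for smooth families with a compact parameter space. First, we give a finite-sample expansion for every prior, including singular priors and priors that depend on $n$ and $m$. Its error bound has the optimal order, and it yields the earlier formula with error $O(\min(n,m)^{-1/2})$. Second, we determine the minimax regret over all predictors, including the constant term. If the offset between the tasks is known to lie in an arbitrary compact set, this regret is the cost of estimating the source plus the capacity of a Gaussian channel with inputs in that set, the two being maximized jointly. The error is $O(m^{-1/3}+n^{-1/2})$ uniformly in the set, and the exponent $1/3$ is sharp. We also obtain the optimal prior for shared coordinates and the exact price of limiting negative transfer.
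\end{abstract}

\section{Introduction}
An online transfer learner faces a stream of target data and may consult a batch of data from a related source \cite{zhao}. The value of the batch depends on what is known about the relation between the tasks. A wrong belief about that relation can make the batch harmful, which is called \emph{negative transfer}. Wu, Manton, Aickelin and Zhu \cite{wu,wu2} studied these effects for parametric families. Their main result \cite[Theorem~4]{wu} assumes that the two parameters agree exactly in $j$ of their $d$ coordinates and that the free coordinates have a fixed prior density. It gives the regret of the Bayesian mixture up to $o(1)$, extending the formula of Clarke and Barron \cite{cb90}. Two questions remain. The first concerns tasks that differ by about the sampling error. There, exact sharing is false and a fixed density wastes the source, so a good prior must depend on the sample sizes. The second is how well the best predictor can do.

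Earlier work answers these questions in special cases. Beirami and Fekri \cite{bf} computed the Bayes redundancy of one hierarchical prior on a finite alphabet. The minimax regret is known without a source \cite{cb94}. With identical source and target it has been studied for location and scale families \cite{lb} and, recently, for binary memoryless and Markov sources \cite{bg}. On finite alphabets it is a maximal conditional mutual information (CMI) \cite{komaki,bg}, but this identity leaves the maximum to be evaluated. For two normal populations whose means differ by an element of a known set, Marchand and Sadeghkhani \cite{ms} prove dominance results for predictive densities.

In this work we answer both questions by replacing each sample with one Gaussian observation. Such approximations go back to Le Cam \cite{lecam}, whose comparison of experiments applies to bounded losses. They also appear as channel universality in matrix estimation \cite{kxz}, at the leading order of the mutual information. Here the regret can diverge, and we need a vanishing additive error that is uniform in the prior and in the ratio $n/m$. Our contributions are the following.
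\begin{itemize}
\item We expand the regret of every prior at finite sample sizes (Theorem~\ref{t1}). The expansion has a closed form for an arbitrary law of the offset between the tasks (Theorem~\ref{t2}). One choice of this law gives the formula of \cite{wu}, now with a rate (Corollary~\ref{c1}).
\item We find the minimax regret over all predictors for an arbitrary compact set of offsets, up to a vanishing additive error (Theorem~\ref{t3}). In the model of \cite{wu} this identifies the optimal prior (Corollary~\ref{c2}).
\item We show that, for small sets of offsets, capping negative transfer at $\tau$ nats raises the minimax regret by exactly $\log\frac1{1-e^{-\tau}}+o(1)$ (Proposition~\ref{p2}).
\item We work out Bernoulli and logistic regression examples, and use a Poisson example to prove the sharpness claims.
\end{itemize}

\section{Problem formulation and main results}
The source data $D_s^m$ are given in advance and the target data $D_t^n$ arrive sequentially. Write $\theta=(\theta_s,\theta_t)$, let $\theta^*$ be the true pair, and put $N=\min(n,m)\ge1$. A \emph{convex body} is a compact convex set with nonempty interior. Logarithms are natural.

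\begin{assumption}[Parametric Model]\label{a1}
The two samples are independent, and are i.i.d.\ from $P_{\theta_s^*}$ and $P_{\theta_t^*}$ respectively. The family $\{P_\vartheta\}$ is indexed one-to-one by a convex body $\Lambda\subset\R^d$ and has positive densities $p_\vartheta$ with respect to a $\sigma$-finite measure.
\end{assumption}

\begin{assumption}[Smoothness]\label{a2}
The function $l_\vartheta=\log p_\vartheta$ is twice continuously differentiable in $\vartheta$, and
\begin{equation}\label{score}
\E_\vartheta\nabla l_\vartheta=0,\qquad J(\vartheta):=\E_\vartheta\nabla l_\vartheta\nabla l_\vartheta^\top=-\E_\vartheta\nabla^2l_\vartheta\succ0 .
\end{equation}
There is a function $H$ of one observation with $\sup_\vartheta\E_\vartheta H^4<\infty$ such that $|\nabla l_\vartheta|+\|\nabla^2l_\vartheta\|\le H$ and $\|\nabla^2l_\vartheta-\nabla^2l_{\vartheta'}\|\le H|\vartheta-\vartheta'|$ for all $\vartheta,\vartheta'\in\Lambda$.
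\end{assumption}

These conditions hold for minimal exponential families on convex bodies in the interior of the natural parameter space, and for the logistic model in \cite{wu}. They are stronger than the local conditions stated in \cite{wu}, because we want uniform finite-sample bounds. Proposition~\ref{p1} relaxes Assumption~\ref{a2} when only the limit is needed. Positive constants $c,C$ depend only on the family, unless a subscript shows a further dependence.

By the chain rule, a sequential predictor under logarithmic loss is a conditional density $Q(D_t^n|D_s^m)$. Its expected regret is
\[
\cR_Q(\theta^*)=\E_{\theta^*}\log\frac{p_{\theta_t^*}(D_t^n)}{Q(D_t^n|D_s^m)} .
\]
A \emph{prior} is any Borel probability measure $\omega$ on $\Lambda^2$, and $\omega_s$ is its source marginal. The mixture strategy is
\[
Q_\omega(D_t^n|D_s^m)=\frac{\int p_{\theta_s}(D_s^m)\,p_{\theta_t}(D_t^n)\,d\omega}{\int p_{\theta_s}(D_s^m)\,d\omega_s},
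\]
and we write $\cR_\omega$ for its regret. It minimizes $\int\cR_Q\,d\omega$ over $Q$, and the minimum is the CMI $I_\omega(\Theta;D_t^n|D_s^m)$. The proofs of the results below are in the Appendix.

\subsection{Expected Regret of an Arbitrary Prior}
Let $\Sigma_s=(mJ(\theta_s))^{-1}$ and $\Sigma_t=(nJ(\theta_t))^{-1}$. In statements about $\theta^*$, these matrices are evaluated at $\theta^*$. The \emph{Gaussian model} replaces the two samples by observations
\[
X\sim\cN(\theta_s,\Sigma_s),\qquad Y\sim\cN(\theta_t,\Sigma_t),
\]
independent given $\theta$. We write $h$ for differential entropy, $\hg(\Sigma)=\frac12\log\det(2\pi e\Sigma)$, and $\oplus$ for a block diagonal sum. The constant $\kappa\ge2$ below depends only on the family and is fixed in Lemma~\ref{l2}.

\begin{definition}[Gaussian Redundancy and Mismatch]
Let $\mu$ be a measure on a Euclidean space, $x$ a point, and $\Sigma\succ0$. Suppose that $M(s)=\int e^{-s|\Sigma^{-1/2}(x'-x)|^2}\mu(dx')$ is positive and finite for all $s>0$. Define
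\[
\Gamma(\mu;x,\Sigma)=D\big(\cN(x,\Sigma)\,\big\|\,\mu*\cN(0,\Sigma)\big),\qquad
L(\mu;x,\Sigma)=1+\log\frac{M(1/\kappa)}{M(\kappa)},
\]
where $D(p\|q)=\int p\log(p/q)$ even if $q$ is not normalized.
\end{definition}

The mismatch $L\ge1$ compares the mass of a wide neighborhood of $x$ with that of a narrow one, as do the prior mass ratios of \cite{ggv}. For Lebesgue measure on $\R^d$ it equals $1+d\log\kappa$ at every scale. For a prior, put
\[
L_\omega(\theta^*)=L\big(\omega;\theta^*,\tfrac1m\Id\oplus\tfrac1n\Id\big)+L\big(\omega_s;\theta_s^*,\tfrac1m\Id\big).
\]

\begin{theorem}[Regret of an Arbitrary Prior]\label{t1}
Under Assumptions~\ref{a1} and~\ref{a2}, for all $n,m$, every prior $\omega$ and every $\theta^*\in\Lambda^2$,
\begin{equation}\label{point}
\Big|\cR_\omega(\theta^*)-\Gamma(\omega;\theta^*,\Sigma_s\oplus\Sigma_t)+\Gamma(\omega_s;\theta_s^*,\Sigma_s)\Big|\le\frac{C\,L_\omega(\theta^*)^{3/2}}{\sqrt N}.
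\end{equation}
Moreover, for every prior,
\begin{equation}\label{cmi}
\big|I_\omega(\Theta;D_t^n|D_s^m)-I_\omega(\Theta;Y|X)\big|\le\frac{C}{\sqrt N}.
\end{equation}
\end{theorem}

\begin{remark}
The prior need not have a density, and it may depend on $n$ and $m$. The error in \eqref{point} vanishes whenever the ellipsoid around $\theta^*$ with radii $m^{-1/2}$ and $n^{-1/2}$ has prior mass $\exp(-o(N^{1/3}))$. The bound \eqref{cmi} does not depend on the prior, because every prior has bounded mismatch on average under itself. This uniformity will let us optimize over priors.
\end{remark}

\subsection{Closed Form for Offset Priors}
Fix a $d\times d$ matrix $A$ and call $\xi=\theta_t-A\theta_s$ the \emph{offset}, with random counterpart $\Xi$. The choice $A=\Id$ describes nearby tasks, and a coordinate projection describes shared coordinates. Put
\[
V=\Sigma_t+A\Sigma_sA^\top,\qquad V_0=\tfrac1n\Id+\tfrac1mAA^\top .
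\]

\begin{definition}[Offset Prior]
Let $\nu$ be a nonzero measure on $\R^d$ that integrates every Gaussian function. A prior is an offset prior with base $\nu$ if $(\Theta_s,\Xi)$ has law $w_s(\theta_s)\,w(\xi|\theta_s)\,d\theta_s\,\nu(d\xi)$, where $w_s$ is the density of $\Theta_s$. Put $\bar w(\theta)=w_s(\theta_s)w(\xi|\theta_s)$. The prior is $\beta$-smooth at $\theta^*$ if $\bar w(\theta^*)>0$,
\[
\big|\bar w(\theta)/\bar w(\theta^*)-1\big|\le\beta\min\{1,|\theta-\theta^*|\}\quad\text{for all }\theta\in\R^{2d},
\]
and $w_s$ satisfies the same condition at $\theta_s^*$.
\end{definition}

It suffices that $w_s$ and $\bar w$ be bounded, and be positive and Lipschitz near the true parameter. No smoothness is required of $\nu$.

\begin{theorem}[Regret of an Offset Prior]\label{t2}
Under Assumptions~\ref{a1} and~\ref{a2}, let $\omega$ be an offset prior that is $\beta$-smooth at $\theta^*$, and let $L=L(\nu;\xi^*,V_0)$. If $L\le c_\beta N$, then
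\begin{equation}\label{offset}
\Big|\cR_\omega(\theta^*)-\frac12\log\det(V\Sigma_t^{-1})-\Gamma(\nu;\xi^*,V)-\log\frac1{w(\xi^*|\theta_s^*)}\Big|\le\frac{C_\beta L^{3/2}}{\sqrt N}.
\end{equation}
\end{theorem}

The determinant term is the cost of knowing the source only through $m$ samples. The other two terms are the cost of learning the offset through noise of covariance $V$.

To compare with \cite{wu}, write $\theta_s=(\theta_c,\theta_{sr})$ and $\theta_t=(\theta_c+\epsilon,\theta_{tr})$ with $\theta_c,\epsilon\in\R^j$, and partition $J$ accordingly. Let $\Delta_s$ and $\Delta_t$ be the values of $J_{cc}-J_{cr}J_{rr}^{-1}J_{rc}$ at $\theta_s$ and $\theta_t$, and set
\[
V_c=\tfrac1n\Delta_t^{-1}+\tfrac1m\Delta_s^{-1},\qquad
\psi(\theta)=\Big[\det J_{rr}(\theta_t)\,\det\big(\Id_j+\tfrac nm\Delta_t\Delta_s^{-1}\big)\Big]^{1/2}.
\]

\begin{corollary}[Shared Coordinates]\label{c1}
Suppose that the prior forces $\epsilon=0$ and has densities $w_s(\theta_s)$ and $w(\theta_{tr}|\theta_s)$ that are $\beta$-smooth at $\theta^*$. If $N\ge C_\beta$ and the true discrepancy satisfies $|\epsilon^*|\le c_\beta$, then
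\begin{equation}\label{shared}
\cR_\omega(\theta^*)=\frac{d-j}2\log\frac n{2\pi e}+\log\frac{\psi(\theta^*)}{w(\theta_{tr}^*|\theta_s^*)}+\frac12\epsilon^{*\top}V_c^{-1}\epsilon^*+O_\beta\big(N^{-1/2}+N|\epsilon^*|^3\big).
\end{equation}
\end{corollary}

\begin{remark}
For $\epsilon^*=0$ this is the formula of \cite[Theorem~4]{wu}, with a rate that is uniform in $n/m$. For $0<|\epsilon^*|\le N^{-1/3}$ it measures the harm done by a false sharing assumption. A source-free mixture with a fixed continuous positive density has regret $\frac d2\log n+O(1)$ \cite{cb90}. Negative transfer therefore begins when $\epsilon^{*\top}V_c^{-1}\epsilon^*$ reaches $j\log N+O(1)$.
\end{remark}

\begin{proposition}[Limit under Two Derivatives]\label{p1}
Fix $\theta^*$ and keep Assumption~\ref{a1}. Instead of Assumption~\ref{a2}, suppose that $l_\vartheta$ is twice continuously differentiable and that, for $\vartheta\in\{\theta_s^*,\theta_t^*\}$, \eqref{score} holds and $\E_\vartheta\sup_{\vartheta'\in\Lambda}\|\nabla^2l_{\vartheta'}\|^2<\infty$. Allow $\kappa$ to depend on $\theta^*$. Then the left side of \eqref{point} tends to zero as $N\to\infty$ along any sequence of priors with bounded $L_\omega(\theta^*)$. Also, \eqref{shared} with $\epsilon^*=0$ holds up to $o(1)$ for fixed bounded densities that are continuous and positive at $\theta^*$.
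\end{proposition}

\subsection{Minimax Regret}
We now describe prior knowledge by a nonempty compact set $K\subset\Lambda^2$ of possible pairs, which may depend on $n$ and $m$. The minimax regret is
\[
\cR^*(K)=\inf_Q\sup_{\theta\in K}\cR_Q(\theta),
\]
where $Q$ ranges over all predictors. The main case is
\begin{equation}\label{K}
K=\{(\theta_s,A\theta_s+\xi):\theta_s\in S,\ \xi\in B\}\subset\Lambda^2,
\end{equation}
where $S$ is a convex body and $B$ is any nonempty compact set. For fixed $\theta_s$, consider the channel that maps $\xi\in B$ to $W\sim\cN(\xi,V)$. Evaluate $V$ and $\Sigma_t$ at $(\theta_s,A\theta_s+\xi)$, and define
\begin{equation}\label{cap}
\cC(\theta_s,B)=\sup_{\text{laws of $\Xi$ on $B$}}\Big\{I(\Xi;W)+\frac12\E\log\det(V\Sigma_t^{-1})\Big\}.
\end{equation}

\begin{theorem}[Minimax Regret]\label{t3}
Under Assumptions~\ref{a1} and~\ref{a2}, for all $n,m$ and every nonempty compact $K\subset\Lambda^2$,
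\begin{equation}\label{mm1}
\Big|\cR^*(K)-\sup_{\omega:\,\omega(K)=1}I_\omega(\Theta;Y|X)\Big|\le\frac C{\sqrt N}.
\end{equation}
If $K$ has the form \eqref{K}, then
\begin{equation}\label{mm2}
\Big|\cR^*(K)-\sup_{\theta_s\in S}\cC(\theta_s,B)\Big|\le C_S\big(m^{-1/3}+n^{-1/2}\big),
\end{equation}
where $C_S$ does not depend on $A$ or $B$.
\end{theorem}

\begin{remark}
The set $B$ may be a ball of any radius, a finite set, or a set of sparse vectors. The last choice describes tasks that share coordinates without the learner knowing which ones. Section~\ref{sharp} shows that the term $m^{-1/3}$ cannot be improved. The accuracy is additive, so \eqref{mm2} does not replace the finer results of \cite{lb,bg} for identical tasks with $m\gg n$, where the regret itself vanishes.
\end{remark}

\begin{corollary}[Optimal Prior for Shared Coordinates]\label{c2}
Let $j<d$, and let $K=\{\theta_s\in S,\ \epsilon=0,\ \theta_{tr}\in B_r\}$ lie in the interior of $\Lambda^2$, where $S\subset\R^d$ and $B_r\subset\R^{d-j}$ are fixed convex bodies. As $N\to\infty$,
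\[
\cR^*(K)=\frac{d-j}2\log\frac n{2\pi e}+\max_{\theta_s\in S}\log\int_{B_r}\psi\,d\theta_{tr}+o(1).
\]
This value is attained up to $o(1)$ by taking $w_s$ uniform and $w(\theta_{tr}|\theta_s)\propto\psi$ on slowly shrinking neighborhoods of $S$ and $B_r$.
\end{corollary}

\begin{remark}
For $m\gg n$ this prior is asymptotically proportional to $\sqrt{\det J_{rr}}$, the conditional reference prior of \cite{sb}. For $m\ll n$ it is asymptotically proportional to $\sqrt{\det J(\theta_t)}$. The best prior thus depends in general on the ratio of the sample sizes.
\end{remark}

\subsection{The Price of Limiting Negative Transfer}
A predictor designed for $K$ may do badly outside $K$. Let $\hat Q$ be the source-free mixture for a fixed prior $\hat\omega$ on $\Lambda$ with bounded density. Define $\cR_\tau^*(K)$ in the same way as $\cR^*(K)$, but allow only predictors with $\cR_Q\le\cR_{\hat Q}+\tau$ on all of $\Lambda^2$. Let $B^\delta$ denote the closed $\delta$-neighborhood of $B$.

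\begin{proposition}[Exact Tradeoff]\label{p2}
Under Assumptions~\ref{a1} and~\ref{a2}, fix $\tau>0$, $A$ and $S$. Let $K$ be as in \eqref{K}, where $\lim_{\delta\downarrow0}\limsup_{N\to\infty}\operatorname{vol}(B^\delta)=0$. Then, as $N\to\infty$,
\[
\cR_\tau^*(K)=\cR^*(K)+\log\frac1{1-e^{-\tau}}+o(1).
\]
\end{proposition}

The condition covers shrinking balls, and shared coordinates with $j\ge1$. The upper bound is the familiar mixture of two predictors. The proposition says that no other form of protection is cheaper.

\section{Examples}
\subsection{Nearby Bernoulli Tasks}
Let $P_\vartheta(Z=1)=\sin^2\vartheta$ on a compact interval $\Lambda\subset(0,\pi/2)$, so that $J\equiv4$. Suppose that $\theta_s$ lies in an interval $S$ and that $|\theta_t-\theta_s|\le\delta$, with $S^\delta$ in the interior of $\Lambda$. Let $\mathsf C(a)$ be the capacity of the Gaussian channel with unit noise and inputs in $[-a,a]$. Theorem~\ref{t3} gives, uniformly in $\delta$,
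\[
\cR^*(K)=\frac12\log\Big(1+\frac nm\Big)+\mathsf C(a)+O\big(m^{-1/3}+n^{-1/2}\big),\qquad a=2\delta\sqrt{\frac{nm}{n+m}}.
\]
By \cite{smith}, the capacity-achieving input, rescaled to a law $\nu$ on $[-\delta,\delta]$, has finite support and satisfies $\Gamma(\nu;\xi,V)\le\mathsf C(a)$ on that interval. Its mismatch there is at most $1+\kappa a^2$. Take $w\equiv1$ and $w_s$ uniform on an interval slightly larger than $S$. For bounded $a$, Theorem~\ref{t2} shows that this prior, whose offset is \emph{discrete}, is asymptotically minimax. Any fixed continuous positive joint density is worse by $\frac12\log N+O(1)$. Discrete optimal priors in one-sample problems are discussed in \cite{mattingly}.

\subsection{Logistic Regression}
The example of \cite{wu} has $\Lambda=[0,1]^2$, a uniform source prior, and a Gaussian conditional prior centered at $\theta_s$. We truncate the latter to $\Lambda$ and let its width $\sigma\in[0,1]$ depend on $n$ and $m$. Thus $A=\Id$, $\nu=\cN(0,\sigma^2\Id)$ and $w=\mathbf1\{\theta_t\in\Lambda\}/\nu(\Lambda-\theta_s)$. The denominator is bounded below on $\Lambda$, and its gradient has norm at most $2/r$ at distance $r$ from the boundary. So $\beta$ can be chosen independently of $\sigma$ when $\theta^*$ stays away from the boundary. A Gaussian integral gives $L\le C\big(1+|\xi^*|^2/(\sigma^2+1/N)\big)$. With $\tilde V=V+\sigma^2\Id$ and $L\le c_\beta N$, Theorem~\ref{t2} reads
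\[
\cR_\omega(\theta^*)=\frac12\log\det(\tilde V\Sigma_t^{-1})+\frac12\xi^{*\top}\tilde V^{-1}\xi^*-\frac{\sigma^2}2\operatorname{tr}\tilde V^{-1}+\log\nu(\Lambda-\theta_s^*)+O\Big(\frac{L^{3/2}}{\sqrt N}\Big).
\]
This covers every width between complete pooling, $\sigma=0$, and the fixed width treated in \cite{wu}.

\subsection{Sharpness of the Error Terms}\label{sharp}
Let $P_\vartheta$ be Poisson with mean $e^\vartheta$, let $\Lambda=[-1,1]$, and let $n=m$.

First take $\theta^*=(0,0)$ and let $\omega$ be the point mass at $(0,r/\sqrt n)$, where $1\le r\le\sqrt n$. The regret is $n(e^{r/\sqrt n}-1-r/\sqrt n)$ and its Gaussian approximation is $r^2/2$. They differ by at least $r^3/(6\sqrt n)$, while $L_\omega(\theta^*)=2+(\kappa-1/\kappa)r^2$. Hence \eqref{point} is attained up to a constant.

Next take $A=-1$, $S=[0,1]$ and $B=\{0\}$. Then $\cC(\vartheta,B)=\frac12\log(1+e^{-2\vartheta})$, whose maximum is $\frac12\log2$. Put $\rho=m^{-1/3}$ and $\varphi(x)=\frac{\rho^2}{10}\sin(x/\rho)$. In the Gaussian model, predict $Y$ by $\cN(-X+\varphi(X),2/m)$. By Gaussian integration by parts, the regret at $\theta_s=\vartheta$ is
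\[
\frac{\log2}2+\frac{\cosh\vartheta-1-\vartheta}2-\frac{e^{-\vartheta}}2\E\varphi'(X)+\frac m4\E\varphi(X)^2
\le\frac{\log2}2-\frac\vartheta5-\frac{\gamma\rho}{20}\cos\frac\vartheta\rho+\frac\rho{400},
\]
where $\gamma=\exp(-\vartheta-\rho e^{-\vartheta}/2)\in[\frac15,1]$. The right side is at most $\frac12\log2-\rho/400$. For $\vartheta\le\rho$ this follows from $\cos(\vartheta/\rho)\ge\frac12$, and for $\vartheta>\rho$ from the term $-\vartheta/5$. The worst-case regret of a predictor bounds every $I_\omega(\Theta;Y|X)$, so \eqref{mm1} gives
\[
\cR^*(K)\le\sup_{\vartheta\in S}\cC(\vartheta,B)-\frac{m^{-1/3}}{400}+Cm^{-1/2}.
\]
The order $m^{-1/3}$ in \eqref{mm2} is therefore exact.

\appendices
\section{Two Lemmas}
Let $\mu$ be a measure on a space of dimension at most $2d$, with variable $u$. Write $L=L(\mu;0,\Id)$ and $M_\mu(s)=\int e^{-s|u|^2}d\mu$. Call a function $f$ \emph{$T$-confined} if, on its domain,
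\[
-T^2-\kappa|u|^2\le f(u)\le T^2-\tfrac2\kappa|u|^2 .
\]
The domain is always assumed to carry $\mu$. Let $\langle\cdot\rangle_f$ denote the average under the probability measure proportional to $e^f\mu$.

\begin{lemma}\label{l1}
Let $f$ and $g$ be $T$-confined.
\begin{enumerate}
\item[(a)] $\langle e^{|u|^2/\kappa}\rangle_f\le e^{2T^2+L}$, and $\langle|u|^p\rangle_f\le C(T^2+L)^{p/2}$ for $1\le p\le3$.
\item[(b)] $\big|\log\int e^fd\mu-\log\int e^gd\mu\big|\le\min\big\{2T^2+L,\ \langle|f-g|\rangle_f+\langle|f-g|\rangle_g\big\}$.
\item[(c)] If $\mu$ is a probability measure and $\Sigma\succ0$ is fixed, then $\int e^{L(\mu;x,\Sigma)}\mu(dx)\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\int e^{f+|u|^2/\kappa}d\mu\le e^{T^2}M_\mu(1/\kappa)$ and $\int e^fd\mu\ge e^{-T^2}M_\mu(\kappa)$, and likewise for $g$. This gives the first bounds in (a) and (b). By Markov's inequality, the event $|u|^2>\kappa(2T^2+L+y)$ has $\langle\cdot\rangle_f$-probability at most $e^{-y}$, which gives the moments. By Jensen's inequality, the difference in (b) lies between $\langle f-g\rangle_g$ and $\langle f-g\rangle_f$.

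Part (c) is a version of the covering lemma of kernel regression \cite[Ch.~23]{gkkw}. Rescale so that $\Sigma=\Id$, and partition the space into congruent cubes of diameter one. For $x$ in a cube $q$,
\[
M(\kappa)\ge e^{-\kappa}\mu(q),\qquad M(1/\kappa)\le\int e^{-\operatorname{dist}(x',q)^2/\kappa}\mu(dx').
\]
Summing over the cubes of positive mass gives
\[
\int e^{L(\mu;x,\Id)}\mu(dx)\le e^{1+\kappa}\int\sum_qe^{-\operatorname{dist}(x',q)^2/\kappa}\mu(dx')\le C.\qedhere
\]
\end{proof}

We next record some properties of the family. Taylor's formula states that
\begin{equation}\label{taylor}
l_{\vartheta+a}-l_\vartheta=a^\top\nabla l_\vartheta+\int_0^1(1-y)\,a^\top\nabla^2l_{\vartheta+ya}\,a\,dy .
\end{equation}
Taking expectations gives $D(P_\vartheta\|P_{\vartheta+a})=\frac12a^\top J(\vartheta)a+O(|a|^3)$ uniformly. Hence $\|\sqrt{p_\vartheta}-\sqrt{p_{\vartheta+a}}\|_2\le C|a|$, and $\int H|p_\vartheta-p_{\vartheta+a}|\le C|a|$ by Cauchy--Schwarz. It follows that $J(\vartheta)=-\E_\vartheta\nabla^2l_\vartheta$ is Lipschitz. By compactness its eigenvalues lie in a fixed interval $[\underline J,\overline J]\subset(0,\infty)$, so $J^{-1}$ and $J^{-1/2}$ are Lipschitz too. The squared Hellinger distance is continuous, positive off the diagonal, and at most the divergence. Using this for $|a|$ bounded below, and the expansion for small $|a|$, we get
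\begin{equation}\label{kl}
c_0|a|^2\le D(P_\vartheta\|P_{\vartheta+a})\le C|a|^2\qquad(\vartheta,\vartheta+a\in\Lambda).
\end{equation}

Consider an experiment with parameter $u$, true value $0$, and log-likelihood ratio $f(u)$ relative to the true value. Call it \emph{$(k,J_0)$-regular} if, on an enlarged probability space, there are $G\sim\cN(0,J_0)$ and $T\ge1$ with $\E T^3\le C$ such that $f$ is $T$-confined on the parameter set, $g(u)=u^\top G-\frac12u^\top J_0u$ is $T$-confined on the whole space, and
\begin{equation}\label{reg}
|f(u)-g(u)|\le C(T^3+|u|^3)/\sqrt k\quad\text{for every parameter }u.
\end{equation}
Since $g$ is the log-likelihood ratio of the experiment $\cN(u,J_0^{-1})$, we have $\Gamma(\mu;0,J_0^{-1})=-\E\log\int e^gd\mu$. Lemma~\ref{l1}(a,b) therefore shows that, in a regular experiment,
\begin{equation}\label{key}
\Big|-\E\log\int e^fd\mu-\Gamma(\mu;0,J_0^{-1})\Big|\le\frac{C\,\E(T^2+L)^{3/2}}{\sqrt k}\le\frac{CL^{3/2}}{\sqrt k}
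\end{equation}
for every probability measure $\mu$ on the parameter set.

\begin{lemma}\label{l2}
For a sufficiently large $\kappa$, depending only on the family, the following hold.
\begin{enumerate}
\item[(a)] For each $\vartheta\in\Lambda$, a sample of size $k$ from $P_{\vartheta+u/\sqrt k}$ is $(k,J(\vartheta))$-regular.
\item[(b)] One observation from $\cN(u,J_u^{-1})$ is $(k,J_0)$-regular if the eigenvalues of every $J_u$ lie in $[\underline J,\overline J]$ and $\|J_u-J_0\|\le C|u|/\sqrt k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For the sample $Z_1,\dots,Z_k$, put
\[
\hat G=\frac1{\sqrt k}\sum_i\nabla l_\vartheta(Z_i),\qquad
\zeta=\sup_{\vartheta'\in\Lambda}\Big\|\frac1{\sqrt k}\sum_i\big(\nabla^2l_{\vartheta'}(Z_i)-\E_\vartheta\nabla^2l_{\vartheta'}\big)\Big\| .
\]
We use two published bounds. First, if functions indexed by $\Lambda$ have envelope $H$ and are $H$-Lipschitz in the index, then the supremum of their normalized empirical process has $L^4$ norm at most $C\|H\|_4$ \cite[Theorems 2.7.11, 2.14.2 and 2.14.5]{vw}. Thus $\E\zeta^4\le C$. Second, a normalized sum of $k$ i.i.d.\ centered vectors with identity covariance and fourth moment $m_4$ is within $14d^{1/4}\sqrt{m_4/k}$ of $\cN(0,\Id)$ in the quadratic Wasserstein distance \cite[Theorem~1]{bonis}. So we can construct $G\sim\cN(0,J(\vartheta))$ such that $\eta=\sqrt k\,|\hat G-G|$ satisfies $\E\eta^2\le C$.

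By \eqref{taylor} and $|u|\le\sqrt k\operatorname{diam}\Lambda$,
\begin{equation}\label{rem}
\big|f(u)-u^\top\hat G+kD(P_\vartheta\|P_{\vartheta+u/\sqrt k})\big|\le\frac{\zeta|u|^2}{2\sqrt k}\le C\zeta|u| .
\end{equation}
Take $T=C(1+|\hat G|+|G|+\zeta+\sqrt\eta)$, so that $\E T^4\le C$. The last bound in \eqref{rem}, together with \eqref{kl} and Young's inequality, shows that $f$ is $T$-confined when $\kappa$ and the constant in $T$ are large. The same holds for $g$. The first bound in \eqref{rem} gives
\[
|f-g|\le(\eta|u|+\zeta|u|^2+C|u|^3)/\sqrt k,
\]
which implies \eqref{reg}.

(b) Let $x$ be the observation, $G=J_0x$ and $T=C(1+|x|)$. Then
\[
f(u)=\tfrac12\log\det(J_uJ_0^{-1})-\tfrac12(x-u)^\top J_u(x-u)+\tfrac12x^\top J_0x,
\]
and $g$ is the same expression with $J_u$ replaced by $J_0$. Both are $T$-confined for large $\kappa$, and $|f-g|\le C|u|(1+|x-u|^2)/\sqrt k$.
\end{proof}

\section{Proofs of the Regret Expansions}
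Throughout this section $u=\big(\sqrt m(\theta_s-\theta_s^*),\sqrt n(\theta_t-\theta_t^*)\big)$, and measures are identified with their images in these coordinates. The quantities $\Gamma$ and $L$ are unchanged when one invertible affine map is applied to all their arguments.

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $f_s$ and $f_t$ be the log-likelihood ratios of the two samples. Then
\[
\cR_\omega(\theta^*)=-\E\log\int e^{f_s+f_t}d\omega+\E\log\int e^{f_s}d\omega_s .
\]
Each sample is regular by Lemma~\ref{l2}(a). With independent couplings and $T=T_s+T_t$, the pair is $(N,J(\theta_s^*)\oplus J(\theta_t^*))$-regular. Applying \eqref{key} to both terms proves \eqref{point}.

By Lemma~\ref{l2}(b), the same argument proves \eqref{point} for the regret of the mixture in the Gaussian model, with the same two $\Gamma$ terms. The two regrets therefore differ by at most $CL_\omega(\theta^*)^{3/2}/\sqrt N$. Their $\omega$-averages are the two CMIs, and $\int L_\omega^{3/2}d\omega\le C$ by Lemma~\ref{l1}(c). This proves \eqref{cmi}.
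\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $\lambda$ be the image of $d\theta_s\,\nu(d\xi)$ under $(\theta_s,\xi)\mapsto(\theta_s,A\theta_s+\xi)$, so that $\omega=\bar w\lambda$. We first compute with $\lambda$ and then restore the weight.

The matrix $\Pi=V_0^{-1/2}\big[-A/\sqrt m\ \ \ \Id/\sqrt n\big]$ satisfies
\begin{equation}\label{Pi}
\Pi\Pi^\top=\Id,\qquad\Pi u=V_0^{-1/2}(\xi-\xi^*),\qquad V_0^{-1/2}VV_0^{-1/2}=\Pi\big(J(\theta_s)^{-1}\oplus J(\theta_t)^{-1}\big)\Pi^\top .
\end{equation}
Thus $|u|^2=|\Pi u|^2+|z|^2$, where $z$ is the projection of $u$ on $\ker\Pi$. For fixed $\xi$, the map $\theta_s\mapsto z$ is an affine bijection onto $\ker\Pi$ whose linear part does not depend on $\xi$. Integrating out $z$ contributes a constant times $s^{-d/2}$ to $M_\lambda(s)$. Hence the mismatch of $\lambda$ is $L_\lambda=L+d\log\kappa$.

The density of $\lambda*\cN(0,\Sigma_s\oplus\Sigma_t)$ at $(x,y)$ equals that of $\nu*\cN(0,V)$ at $y-Ax$. Since $Y-AX\sim\cN(\xi^*,V)$,
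\[
\Gamma(\lambda;\theta^*,\Sigma_s\oplus\Sigma_t)=\Gamma(\nu;\xi^*,V)+\hg(V)-\hg(\Sigma_s)-\hg(\Sigma_t),\qquad
\Gamma(\mathrm{Leb};\theta_s^*,\Sigma_s)=-\hg(\Sigma_s).
\]
The difference of these two quantities is $\Gamma(\nu;\xi^*,V)+\frac12\log\det(V\Sigma_t^{-1})$.

Put $v=\bar w/\bar w(\theta^*)$, so that $v\le1+\beta$ and $|v-1|\le\beta|u|/\sqrt N$. The averages below are relative to $\lambda$. Lemma~\ref{l1}(a), applied to the $0$-confined function $-\kappa|u|^2$, gives
\begin{equation}\label{half}
\int v\,e^{-\kappa|u|^2}d\lambda\ge\big(1-C\beta\sqrt{L_\lambda/N}\big)M_\lambda(\kappa)\ge\tfrac12M_\lambda(\kappa)
\end{equation}
when $L\le c_\beta N$. So the mismatch of $\omega$ is at most $L_\lambda+\log(2+2\beta)$. With $g$ the Gaussian log-likelihood ratio of the pair,
\[
\Gamma(\omega;\theta^*,\Sigma_s\oplus\Sigma_t)=\Gamma(\lambda;\theta^*,\Sigma_s\oplus\Sigma_t)-\log\bar w(\theta^*)-\E\log\langle v\rangle_g .
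\]
Let $\alpha=\langle|v-1|\rangle_g$, which is at most $C\beta\sqrt{(T^2+L_\lambda)/N}$. We always have $\log\langle v\rangle_g\le\alpha$, and $\log\langle v\rangle_g\ge-2\alpha$ if $\alpha\le\frac12$. For $\alpha>\frac12$, confinement and \eqref{half} still give $\log\langle v\rangle_g\ge-2T^2-L_\lambda$. In all cases,
\begin{equation}\label{weight}
|\log\langle v\rangle_g|\le2\alpha\,(2T^2+L_\lambda).
\end{equation}
The right side has expectation at most $C_\beta L^{3/2}/\sqrt N$.

The same argument applies to $\omega_s=w_s\,\mathrm{Leb}$, since Lebesgue measure has mismatch $1+d\log\kappa\le L_\lambda$. Thus $L_\omega(\theta^*)\le C_\beta L$. Substituting both $\Gamma$ terms in \eqref{point} proves \eqref{offset}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
Take $A=\Id_j\oplus0$, so that $\xi=(\epsilon,\theta_{tr})$. Let the base $\nu_0$ be the point mass at $\epsilon=0$ times Lebesgue measure in $\theta_{tr}$. Then
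\[
L=1+(d-j)\log\kappa+(\kappa-1/\kappa)\tfrac{nm}{n+m}|\epsilon^*|^2 .
\]
The upper left block of $V$ is $V_c$, and the density of $\nu_0*\cN(0,V)$ is the $\cN(0,V_c)$ density of the first $j$ coordinates. Using also $\det J(\theta_t)=\det\Delta_t\det J_{rr}(\theta_t)$, we get
\begin{equation}\label{flat}
\Gamma(\nu_0;\xi,V)=\hg(V_c)-\hg(V)+\tfrac12\epsilon^\top V_c^{-1}\epsilon,\qquad
\hg(V_c)-\hg(\Sigma_t)=\tfrac{d-j}2\log\tfrac n{2\pi e}+\log\psi .
\end{equation}
Theorem~\ref{t2} now gives \eqref{shared}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
Let $\vartheta$ be one of the two true parameters. By \eqref{taylor} and dominated convergence, $D(P_\vartheta\|P_{\vartheta+a})$ is continuous in $a$ and equals $\frac12a^\top J(\vartheta)a+o(|a|^2)$. So \eqref{kl} holds at $\vartheta$. The bound \eqref{rem} also remains valid. Put $\bar\zeta=\zeta/\sqrt k$.

Given $\delta>0$, cover $\Lambda$ by finitely many balls on each of which the oscillation of $\nabla^2l$ has mean at most $\delta$. Then $\bar\zeta\le2\delta+U_k/\sqrt k$, where $U_k$ is a finite sum of absolute values of centered, normalized i.i.d.\ sums with finite variance. The sequence $U_k^2$ is uniformly integrable. In particular $\bar\zeta\to0$ in probability. Choosing $\delta=c_0/4$ also gives $k\bar\zeta\,\mathbf1\{\bar\zeta>c_0\}\le4U_k^2/c_0$.

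The remainder in \eqref{rem} is at most $c_0|u|^2/2$ if $\bar\zeta\le c_0$, and at most $Ck\bar\zeta$ otherwise. Therefore $f$ and $g$ are confined with
\[
T^2=C\big(1+|\hat G|^2+|G|^2+k\bar\zeta\,\mathbf1\{\bar\zeta>c_0\}\big),
\]
and $T^2$ is uniformly integrable. By the central limit theorem we can couple so that $\hat G-G\to0$ in probability. Then $\sup_{|u|\le r}|f-g|\to0$ in probability for every $r$. These properties pass to the pair of samples.

By Lemma~\ref{l1}(a), both averages $\langle\cdot\rangle_f$ and $\langle\cdot\rangle_g$ give mass at most $e^{2T^2+L-r^2/\kappa}$ to $\{|u|>r\}$. For bounded $L$, it follows that $\log\int e^fd\mu-\log\int e^gd\mu\to0$ in probability. This difference is at most $2T^2+L$ in absolute value, so it also tends to zero in mean. This proves the first claim.

For the second, repeat the proof of Theorem~\ref{t2} with base $\nu_0$. Now $v$ is bounded and tends to $1$ uniformly on bounded sets of $u$. The same tail bound gives the final inequality in \eqref{half} for large $N$, and shows that the bounded variable $\alpha$ tends to zero in probability. Hence the right side of \eqref{weight} tends to zero in mean.
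\end{proof}

\section{Proofs of the Minimax Results}
The first lemma is the conditional regret--capacity identity. See \cite{komaki,bg} for finite alphabets. We give a proof for general sample spaces.

\begin{lemma}\label{l3}
$\cR^*(K)=\sup_{\omega(K)=1}I_\omega(\Theta;D_t^n|D_s^m)$, and some predictor attains $\cR^*(K)$.
\end{lemma}
\begin{proof}
Call the supremum $I^*$. Since $I_\omega$ is the least average regret, $I^*\le\cR^*(K)$, which is finite by \eqref{kl}.

Take increasing finite sets $F_i$ whose union is dense in $K$. The vectors in $\R^{F_i}$ that dominate the regrets of some predictor form a convex, upward closed set. Suppose that the constant vector $I^*+1/i$ lies outside it. A separating hyperplane then gives a prior on $F_i$ under which every predictor with finite regrets has average regret at least $I^*+1/i$. The mixture for that prior has finite regrets by Theorem~\ref{t1} and average regret at most $I^*$, a contradiction. So there are predictors $q_i(y|x)$ with regret at most $I^*+1/i$ on $F_i$. Here $x$ and $y$ denote the two samples.

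Any sequence of nonnegative measurable functions has convex combinations of its tails that converge almost everywhere in $[0,\infty]$ \cite[Lemma~A1.1]{ds}. Let $q$ be such a limit for $(q_i)$. By Fatou's lemma, $a(x)=\int q(y|x)\,dy\le1$ almost everywhere. Let $\Phi(p,q)=p\log(p/q)-p+q\ge0$. Convexity and Fatou's lemma give
\[
\iint p_{\theta_s}(x)\,\Phi\big(p_{\theta_t}(y),q(y|x)\big)\,dy\,dx\le I^*
\]
for $\theta\in\bigcup_iF_i$. Continuity of the densities in $\theta$ and Fatou's lemma extend this to $K$. In particular $q>0$ almost everywhere. Finally,
\[
D(p\|q/a)=\int\Phi(p,q)+\log a+1-a\le\int\Phi(p,q),
\]
so the predictor $q/a$ has regret at most $I^*$ on $K$.
\end{proof}

The next lemma is a variant of the Wasserstein continuity of entropy \cite{pw}.

\begin{lemma}\label{l4}
Let $W,W'$ be square-integrable vectors of dimension at most $2d$ whose laws are mixtures of Gaussians with covariances at least $\overline J^{-1}\Id$. If $\E|W-W'|^2=\delta^2$, then $|h(W)-h(W')|\le C(\delta+\delta^2)$.
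\end{lemma}
\begin{proof}
Let $p$ be the density of $W$. The function $p(x)e^{\overline J|x|^2/2}$ is a mixture of log-convex functions and is therefore log-convex. Hence
\[
h(W')\le-\E\log p(W')\le h(W)-\E\big[\nabla\log p(W)^\top(W'-W)\big]+\tfrac12\overline J\delta^2 .
\]
Convexity of Fisher information gives $\E|\nabla\log p(W)|^2\le2d\overline J$. Apply Cauchy--Schwarz, and then exchange $W$ and $W'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Lemma~\ref{l3} and \eqref{cmi} give \eqref{mm1}. It remains to show that $\sup_\omega I_\omega(\Theta;Y|X)$ is within $C_S\rho$ of $\sup_{\vartheta\in S}\cC(\vartheta,B)$, where $\rho=m^{-1/3}$. Note that $1/(m\rho^2)=\rho$. Also $\|A\|\le C_S$, because a translate of $AS$ lies in $\Lambda$.

Let $G_1,G_2,G_3$ be independent standard normal vectors, independent of $\Theta$. Write $X=\Theta_s+\Sigma_s^{1/2}G_1$ and $Y=\Theta_t+\Sigma_t^{1/2}G_2$. For $\vartheta\in S$ define
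\[
W(\vartheta)=\Xi+\big(nJ(A\vartheta+\Xi)\big)^{-1/2}G_2-A\big(mJ(\vartheta)\big)^{-1/2}G_1,\qquad
b(\vartheta)=\hg\big((nJ(A\vartheta+\Xi))^{-1}\big).
\]
The expression in braces in \eqref{cap} equals $h(W(\vartheta))-\E b(\vartheta)$ at $\theta_s=\vartheta$. Moreover,
\[
Y-AX=W(\Theta_s),\qquad I_\omega(\Theta;Y|X)=h(Y|X)-\E b(\Theta_s).
\]
By $\|\Pi\|=1$ and the Lipschitz properties of $J$,
\begin{equation}\label{lip}
\big|V_0^{-1/2}(W(\vartheta)-W(\vartheta'))\big|\le C_S|\vartheta-\vartheta'|\,(|G_1|+|G_2|),\qquad|b(\vartheta)-b(\vartheta')|\le C_S|\vartheta-\vartheta'| .
\end{equation}

\emph{Upper bound.} Let $\omega$ be any prior on $K$. We reveal a noisy copy $U=\Theta_s+\rho G_3$ of the source parameter. Given $\Theta_s$, it is independent of $(X,Y)$, so
\[
h(Y|X)=h(Y-AX|X,U)+I(Y;U|X)\le h(W(\Theta_s)|U)+I(\Theta_s;U|X).
\]
The last term is small:
\[
I(\Theta_s;U|X)\le\E D\big(\cN(\Theta_s,\rho^2\Id)\,\|\,\cN(X,\rho^2\Id)\big)=\frac{\E|X-\Theta_s|^2}{2\rho^2}\le\frac C{m\rho^2}=C\rho .
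\]
Let $\bar U$ be the projection of $U$ on $S$, so that $|\bar U-\Theta_s|\le\rho|G_3|$. By \eqref{Pi}, Lemma~\ref{l4} applies conditionally on $U$ to $V_0^{-1/2}W(\Theta_s)$ and $V_0^{-1/2}W(\bar U)$. Averaging over $U$ and using \eqref{lip}, we obtain
\[
I_\omega(\Theta;Y|X)\le h(W(\bar U)|U)-\E b(\bar U)+C_S\rho .
\]
Given $U$, the point $\bar U\in S$ is fixed, and $\Xi$ has a law on $B$ and is independent of $(G_1,G_2)$. The right side is therefore at most $\sup_{\vartheta\in S}\cC(\vartheta,B)+C_S\rho$.

\emph{Lower bound.} Fix $\vartheta\in S$ and a law of $\Xi$ on $B$. Let $\Theta_0$ be independent of $\Xi$, with a fixed smooth density that is supported in $S$ and has finite Fisher information. Put $\Theta_s=(1-\rho)\vartheta+\rho\Theta_0$ and $\Theta_t=A\Theta_s+\Xi$. This is a prior on $K$. It satisfies $|\Theta_s-\vartheta|\le C\rho$, and the density of $\Theta_s$ has Fisher information at most $C_S/\rho^2$.

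Freeze the noise covariances by setting $X'=\Theta_s+(mJ(\vartheta))^{-1/2}G_1$ and $Y'=AX'+W(\vartheta)$. The pairs $(\sqrt mX,\sqrt nY)$ and $(\sqrt mX',\sqrt nY')$ differ by at most $C_S\rho$ in $L^2$. Lemma~\ref{l4}, applied to these pairs and to their first components, gives
\[
h(Y|X)\ge h(Y'|X')-C_S\rho=h(W(\vartheta))-I(W(\vartheta);X')-C_S\rho .
\]
Since $W(\vartheta)$ is a function of $(\Xi,G_1,G_2)$, which is independent of $\Theta_s$,
\[
I(W(\vartheta);X')\le h(X')-h(\Theta_s)\le\frac{C_S}{m\rho^2}=C_S\rho .
\]
The second inequality follows from de Bruijn's identity and the decrease of Fisher information under convolution: Gaussian noise of covariance at most $\sigma^2\Id$ raises the entropy by at most $\sigma^2/2$ times the Fisher information. Together with \eqref{lip}, this gives $I_\omega(\Theta;Y|X)\ge h(W(\vartheta))-\E b(\vartheta)-C_S\rho$. Take the supremum over $\vartheta$ and the law of $\Xi$.
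\end{proof}

\begin{proof}[Proof of Corollary~\ref{c2}]
The set $K$ has the form \eqref{K} with $A=\Id_j\oplus0$ and $B=\{0\}\times B_r$. The matrix $V_c/(1/n+1/m)$ is a convex combination of $\Delta_t^{-1}$ and $\Delta_s^{-1}$. By \eqref{flat}, $\log\psi$ is therefore Lipschitz uniformly in $n$ and $m$.

For the upper bound, fix a small $\delta>0$. Take $w_s$ uniform on $S^\delta$ and $w\propto\psi$ on $B_r^\delta$. This prior is $\beta$-smooth at every point of $K$, with $\beta$ independent of the point and of $n,m$. By Corollary~\ref{c1}, its regret on $K$ is
\[
\tfrac{d-j}2\log\tfrac n{2\pi e}+\log\int_{B_r^\delta}\psi\,d\theta_{tr}+O_\beta(N^{-1/2}).
\]
The ratio $\int_{B_r^\delta}\psi/\int_{B_r}\psi$ tends to $1$ uniformly as $\delta\to0$. Letting $\delta\to0$ slowly proves the upper bound.

For the lower bound, fix $\theta_s$. Let $\Xi\sim\nu=p\,\nu_0$, where $p=\psi/\int_{B_r}\psi$ on $B_r$ and $p=0$ elsewhere. Around an input $\xi$, use the coordinates $u=V_0^{-1/2}(\xi'-\xi)$, so that $|\xi'-\xi|\le\sqrt{2/N}\,|u|$. By \eqref{Pi}, the channel in \eqref{cap} satisfies Lemma~\ref{l2}(b) with $k=N$. Then \eqref{key} and Lemma~\ref{l1}(c) give
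\[
I(\Xi;W)=\E\,\Gamma(\nu;\Xi,V)+O(N^{-1/2}).
\]
For $\xi\in B$ we have $p(\xi')\le p(\xi)(1+C|\xi'-\xi|)$ for all $\xi'$ in the support of $\nu_0$. Lemma~\ref{l1}(a), applied to $\nu_0$, yields
\[
\Gamma(\nu;\xi,V)=\Gamma(\nu_0;\xi,V)-\E\log\langle p\rangle_g\ge\Gamma(\nu_0;\xi,V)-\log p(\xi)-C/\sqrt N .
\]
By \eqref{flat}, $\cC(\theta_s,B)\ge\frac{d-j}2\log\frac n{2\pi e}+\log\int_{B_r}\psi\,d\theta_{tr}-C/\sqrt N$. Now apply \eqref{mm2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
Put $p=e^{-\tau}$ and let $Q^*$ be minimax for $K$. The predictor $p\hat Q+(1-p)Q^*$ meets the constraint and has regret at most $\cR^*(K)-\log(1-p)$ on $K$.

For the converse, abbreviate $I_\omega(\Theta;D_t^n|D_s^m)$ to $I_\omega$. By Lemma~\ref{l3}, choose $\omega_0$ on $K$ with $I_{\omega_0}\ge\cR^*(K)-1/N$. Let $\omega_1$ be the product of the source marginal of $\omega_0$ and $\hat\omega$, so that $I_{\omega_1}=\int\cR_{\hat Q}\,d\omega_1$. Draw $\chi\sim\mathrm{Bernoulli}(p)$ and then $\Theta\sim\omega_\chi$. The average regret of any predictor is at least the CMI of this mixed prior. If $Q$ meets the constraint, the chain rule therefore gives
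\begin{equation}\label{trade}
(1-p)\sup_K\cR_Q+p(I_{\omega_1}+\tau)\ge I(\chi;D_t^n|D_s^m)+(1-p)I_{\omega_0}+pI_{\omega_1}.
\end{equation}

The label $\chi$ is independent of $D_s^m$, but it can be recovered from both samples. Indeed, a maximum likelihood estimator satisfies $f(\hat u)\ge0$, so confinement gives $|\hat u|^2\le\kappa T^2/2$. Thus $\hat\xi=\hat\theta_t-A\hat\theta_s$ is uniformly consistent. Decide that $\chi=0$ exactly when $\hat\xi\in B^\delta$. The error probability is at most $o(1)+\|\hat\omega\|_\infty\operatorname{vol}(B^{2\delta})$, where $\|\hat\omega\|_\infty$ bounds the density of $\hat\omega$. Letting $N\to\infty$ and then $\delta\to0$, Fano's inequality gives
\[
I(\chi;D_t^n|D_s^m)\to-p\log p-(1-p)\log(1-p)=p\tau-(1-p)\log(1-p).
\]
Substituting in \eqref{trade} yields $\sup_K\cR_Q\ge\cR^*(K)-\log(1-p)-o(1)$, where the $o(1)$ term does not depend on $Q$.
\end{proof}

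\end{document}
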